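# A SHORT DERIVATION OF THE PIGNISTIC TRANSFORMATION.

Claude

*Autonomous unpublished manuscript*

**Abstract:** Smets and Kennes showed that only one transformation of normalized belief functions on finite frames into probability functions is local, continuous (or bounded), anonymous and unaffected by impossible atoms. We give a short, self-contained proof of their theorem. One impossible atom is added to the frame and used to store mass. A halving argument shows that this atom receives exactly the mass stored on it, and an induction due to Young settles the other atoms. Linearity is never needed as an intermediate result, and continuity is not used.

**Keywords:** Belief Function, Pignistic Probability, Shapley Value.

## 1. Introduction.

1\) This note gives a simpler proof of Theorem 3.1 of Smets and Kennes (1994), which says how an agent in the transferable belief model must bet. The theorem derives from four assumptions that each basic belief mass is shared equally among the atoms of the set that carries it. The rule itself had been proposed by Dubois and Prade (1982) and Williams (1982).

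The original proof first establishes linearity. It solves a Pexider equation for the masses of singletons. It extends the result to the other masses by a computation that is written out for sets of four atoms, the general case being only indicated. It then removes the product terms from a multilinear expansion, adds two impossible atoms to show that the coefficients are constant, and finally evaluates them.

We know of no other published proof from the same assumptions. The derivations of Smets (1990, 2005) rest on a linearity requirement, which is not among them.

2\) **The present proof** uses one additional atom $z$ and has two steps:

- an atom that lies in no focal set other than its own singleton receives exactly the mass of that singleton;
- a counterexample with as few focal sets as possible cannot exist, because any focal set that misses a given atom can be emptied into $\{z\}$.

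No outside result is invoked.

3\) **Relation to earlier work.** The pignistic probability is the Shapley (1953) value of the belief function (see Denœux 2019). Young (1985) characterized that value by efficiency, symmetry and marginality, and our second step is his induction. His proof deletes terms from a game, which cannot be done here because the masses must add to one. His characterization has been extended to several restricted classes of games (Neyman 1989, Khmelnitskaya 2003, Pintér 2008), but it is false for the belief functions on a fixed frame (§4.2).

The conclusion of our first step is a special case of the theorem of Aczél and Wagner (1980) on allocations among three or more categories (see also McConway 1981). We prove it directly, by the familiar rescaling argument for bounded solutions of Cauchy's equation. Adding impossible atoms is a device of Smets and Kennes.

Our contribution is to add such an atom at the outset and let it receive the deleted masses. Young's induction then applies, and the analysis of linearity becomes unnecessary.

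4\) **Summary of content.** Notation is fixed in §2 and the theorem is stated in §3. In §4 we follow the argument on an example and show that neither the additional atom nor boundedness can be dispensed with. We conclude in §5. The complete proof is in appendix 1.

## 2. The model.

A **frame** is a finite non-empty set $\Omega$ whose elements are called **atoms**. Smets and Kennes work with a finite Boolean algebra of sets of worlds, and point out (their section 2.2) that only the algebra matters. We therefore treat each atom of the algebra as a single point, and permutations act on atoms.

A **basic belief assignment** (bba) on $\Omega$ is a function $m:2^\Omega\to[0,1]$ with $m(\emptyset)=0$ and $\sum_A m(A)=1$. Its belief function is $\mathrm{bel}(A)=\sum_{B\subseteq A}m(B)$. A set $A$ is **focal** if $m(A)>0$.

An atom $z$ is **impossible** if it lies in no focal set, or equivalently if $\mathrm{bel}(A\cup\{z\})=\mathrm{bel}(A)$ for all $A$. In that case $m$ can also be regarded as a bba on $\Omega-\{z\}$.

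A **transformation** assigns to every frame $\Omega$ and every bba $m$ on $\Omega$ a probability distribution $\mathrm{BetP}(\cdot,m)$ on $\Omega$.

## 3. Derivation of the pignistic transformation.

1\) In this notation, the assumptions of Smets and Kennes read as follows.

**Assumption A1** (locality): If two bba's $m$ and $m'$ on $\Omega$ agree on all sets containing $x$, then $\mathrm{BetP}(x,m)=\mathrm{BetP}(x,m')$.

**Assumption A2** (regularity): As a function of each mass $m(A)$ with $x\in A$, $\mathrm{BetP}(x,m)$ is continuous (or bounded).

**Assumption A3** (anonymity): If $G$ is a permutation of $\Omega$ and $m'(G(A))=m(A)$ for all $A$, then $\mathrm{BetP}(G(x),m')=\mathrm{BetP}(x,m)$ for all $x$.

**Assumption A4** (impossible atoms): An impossible atom has probability $0$, and removing it from the frame leaves the probabilities of the other atoms unchanged.

**Theorem 3.1:** Let BetP be a transformation that satisfies A1, A3 and A4. Then for every frame $\Omega$, every bba $m$ on $\Omega$ and every $x\in\Omega$,

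$$\mathrm{BetP}(x,m)=\sum_{A\ni x}\frac{m(A)}{|A|}. \tag{3.1}$$

**Proof:** see appendix 1.

**Corollary** (Smets and Kennes): Exactly one transformation satisfies A1 to A4, namely (3.1).

Indeed, the right-hand side of (3.1) is a probability distribution, and it satisfies the four assumptions by inspection.

2\) A2 is absent from the theorem because probabilities are automatically bounded. Suppose BetP were allowed arbitrary real values adding to one. The same proof would then work under A1 to A4. It needs a bound only for the function $d$ of step 1, and either form of A2 makes $d$ bounded on $[0,1]$.

## 4. Three paradigms.

This section is not used in the proof.

### 4.1. The guards and posts.

In the guards and posts paradigm of Smets and Kennes, the sets $\{\pi_1,\pi_2,\pi_3\}$, $\{\pi_1,\pi_2\}$ and $\{\pi_2\}$ each have mass $1/3$. Store all the mass on a new singleton $\{z\}$, and give it back to these sets one at a time (table 1).

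| set that recovers its mass | $z$ | $\pi_1$ | $\pi_2$ | $\pi_3$ |
|---|---|---|---|---|
| $\{\pi_1,\pi_2,\pi_3\}$ | 2/3 | **1/9** | **1/9** | **1/9** |
| $\{\pi_1,\pi_2\}$ | 1/3 | **5/18** | **5/18** | 1/9 |
| $\{\pi_2\}$ | 0 | 5/18 | **11/18** | 1/9 |

Table 1: The values of BetP after each transfer.

In each row, $z$ receives the mass still stored on it, by step 1 of the proof. The posts outside the restored set keep their previous values, by A1. The posts inside it (in bold) are interchangeable, so by A3 they share the remainder equally. The last row agrees with (3.1).

### 4.2. A frame that cannot be enlarged.

Fix $n\ge2$, and write $P(x,m)$ for the right-hand side of (3.1). Use $P$ on frames with fewer than $n$ atoms. On a frame $\Omega$ with $n$ atoms, use

$$Q(x,m)=(1-m(\Omega))\,P(x,m)+\frac{m(\Omega)}{n}.$$

This is a mixture of the Shapley value and equal division, of the kind studied by Casajus and Huettner (2014), but with a weight that depends on $m$.

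$Q$ is a probability distribution that satisfies A2 and A3. It satisfies A1 because $\Omega$ contains every atom. If some atom is impossible, then $m(\Omega)=0$ and $Q=P$, so A4 holds among the frames with at most $n$ atoms. Yet when $m(\{x\})=m(\Omega)=1/2$,

$$P(x,m)-Q(x,m)=\frac{n-1}{4n}>0.$$

Every proof of (3.1) for $n$ atoms must therefore use a larger frame.

The example also shows why Young's theorem cannot simply be quoted. For $x\notin A$,

$$\mathrm{bel}(A\cup\{x\})-\mathrm{bel}(A)=\sum_{B\subseteq A}m(B\cup\{x\}).$$

By Möbius inversion, these differences carry the same information as the masses of the sets containing $x$, so A1 is Young's marginality. Thus $Q$ is efficient, symmetric and marginal on the belief functions over $\Omega$, and it is not the Shapley value.

### 4.3. An unbounded rule.

Let $a:\mathbb R\to\mathbb R$ be an additive function with $a(1)=1$ that is not the identity (Hamel 1905). The real numbers $\sum_{A\ni x}a(m(A))/|A|$, for $x\in\Omega$, add to one and satisfy A1, A3 and A4.

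Since $a(t+1)=a(t)+1$, there is a $t\in[0,1]$ with $a(t)\ne t$. Masses $t$ and $1-t$ on two singletons then violate (3.1). Every proof must therefore appeal to positivity or to some form of regularity.

## 5. Conclusions.

The theorem of Smets and Kennes follows from one inequality $M\le M/2$ and one minimal counterexample. The proof enlarges the frame by a single atom and uses boundedness for a single function of one variable. By §4, neither the enlargement nor an appeal to regularity can be avoided.

## Appendix 1.

**Proof of Theorem 3.1:** The case $|\Omega|=1$ is trivial. Otherwise add a new atom $z$, so that $\Omega^+=\Omega\cup\{z\}$ has at least three atoms. By A4 it suffices to prove (3.1) for $m$ regarded as a bba on $\Omega^+$, with $z$ impossible.

For any bba $\mu$ on $\Omega^+$, define the error

$$D(x,\mu)=\mathrm{BetP}(x,\mu)-\sum_{A\ni x}\frac{\mu(A)}{|A|}.$$

Both terms are probability distributions that satisfy A1 and A3. Hence $D$ satisfies A1 and A3, $|D|\le1$, and

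$$\sum_{x\in\Omega^+}D(x,\mu)=0. \tag{$*$}$$

**Step 1.** *If $x$ lies in no focal set of $\mu$ other than $\{x\}$, then $D(x,\mu)=0$.*

By A1 and A3, the error of such an atom is $d(\mu(\{x\}))$, where the function $d:[0,1]\to[-1,1]$ is the same for all atoms. By A4, $d(0)=0$. Apply $(*)$ to the masses $t,t,1-2t$ on three singletons, and to the masses $t,1-t$ on two singletons:

$$2d(t)=-d(1-2t)\quad(0\le t\le\tfrac12),\qquad\qquad d(t)=-d(1-t)\quad(0\le t\le1).$$

Let $M=\sup|d|$. The first relation gives $|d|\le M/2$ on $[0,\frac12]$, and the second extends this bound to $[0,1]$. So $M\le M/2$, and $d=0$.

**Step 2.** *If every focal set of $\mu$ is either $\{z\}$ or a subset of $\Omega$, then $D(\cdot,\mu)=0$.*

Suppose not, and choose a counterexample $\mu$ with the fewest focal sets inside $\Omega$. Let $W$ be the non-empty set of atoms with non-zero error. By step 1, $z\notin W$.

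Each $x\in W$ lies in every focal set $A\subseteq\Omega$. For if $x\notin A$, transferring the mass of $A$ to $\{z\}$ leaves the error of $x$ unchanged, by A1, and produces a counterexample with fewer focal sets inside $\Omega$.

So any two atoms of $W$ lie in the same focal sets, and exchanging them leaves $\mu$ unchanged. By A3, all atoms of $W$ have the same non-zero error. This contradicts $(*)$.

Step 2 with $\mu=m$ gives (3.1). QED
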